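# A Short Proof of the Convergence of the Tapia Indicators for Degenerate Monotone Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

El-Bakry, Tapia, and Zhang found the limits of the Tapia indicators for monotone linear complementarity problems that need not have a strictly complementary solution. Their result concerns feasible, well-centered iterates whose gaps and centering parameters tend to zero and whose steplengths have a positive limit. Its proof rests on three lemmas of Monteiro and Wright. We give a short, self-contained proof by comparing the Newton point with the midpoint of two orthogonal projections of the iterate. The same comparison gives the convergence rates, one of which needs a correction.

**Keywords:** Tapia indicators, degenerate linear complementarity problems, interior-point methods.
**Abbreviated Title:** A Short Proof for the Tapia Indicators.
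**AMS(MOS) subject classifications:** 90C33, 90C51, 65K05

## 1 Introduction

Let $q\in\mathbf R^n$, and let $M\in\mathbf R^{n\times n}$ satisfy $u^TMu\ge0$ for all $u$. The monotone linear complementarity problem asks for a point $z=(x,y)$ with

$$y=Mx+q,\qquad (x,y)\ge0,\qquad x^Ty=0. \tag{1.1}$$

Its solution set $\mathcal S$ determines the index sets

$$\begin{aligned}
\mathcal B&=\{i: x_i>0\text{ for some }(x,y)\in\mathcal S\},\\
\mathcal N&=\{i: y_i>0\text{ for some }(x,y)\in\mathcal S\},\\
\mathcal J&=\{1,\dots,n\}\setminus(\mathcal B\cup\mathcal N).
\end{aligned}$$

A solvable problem is called *degenerate* if $\mathcal J\neq\emptyset$. In that case no solution is strictly complementary.

Tapia [12] proposed identifying zero variables from the quotients of successive iterates. El-Bakry, Tapia, and Zhang analyzed these indicators for linear programming in [2] and for problem (1.1) in [1]. The main result of [1], its Lemma 3.1, gives a different limit on each of $\mathcal B$, $\mathcal N$, and $\mathcal J$. It is deduced from Lemmas 2.2, 4.4, and 4.5 of Monteiro and Wright [8], which bound the iterates, bound the Newton step, and find the limit of the relative step on $\mathcal J$. That analysis draws in turn on the error bounds of Hoffman [4] and Mangasarian and Shiau [6], and on the auxiliary quadratic program technique of Ye and Anstreicher [13].

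Later, Sturm [11] obtained error bounds for Tapia-type indicators from the derivatives of trajectories of weighted centers. Stoer and Wechs [10] showed that such trajectories are analytic in the square root of the path parameter. Infeasible-iterate methods for degenerate problems were treated by Mizuno [7] and by Potra and Sheng [9].

Our contribution is a direct proof of the result of [1], under its assumptions (see Proposition 2.1, which also corrects one printed rate). We project the iterate onto two affine spaces. One projection nearly preserves the variables indexed by $\mathcal J$, and the other sets them to zero. The midpoint of the two projections nearly satisfies the Newton equations, so by monotonicity it is close to the Newton point. This single comparison gives the limits and rates on all three index sets. It requires no preliminary bound on the step, no auxiliary optimization problem, no quoted error bound, and no theory of trajectories.

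Several ingredients are familiar. Inequality (3.1) is used as in Güler and Ye [3] and in [8, 13]. The second estimate in (3.4) is a weak relative of the bound in [6], and we prove it by the usual device of normalizing and passing to a limit. The last inequality in the proof is the standard scaled estimate for Newton systems, as in Kojima, Mizuno, and Yoshise [5]. We know of no earlier use of the midpoint comparison. However, our account of [7]–[11] relies on [1], on abstracts, and on recollection, rather than on a line-by-line comparison.

Section 2 describes the algorithm and states the result. Section 3 contains the proof and some consequences. Two examples are worked out in Section 4, and Section 5 concludes.

## 2 The Algorithm and the Indicators

Put $\mathcal L=\{(x,y):y=Mx+q\}$. Monotonicity says that

$$(x-x')^T(y-y')\ge0\qquad\text{for all }(x,y),(x',y')\in\mathcal L. \tag{2.1}$$

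The positive points of $\mathcal L$ are called *strictly feasible*. Given $z=(x,y)>0$ with gap $g=x^Ty$, and given $\sigma\in[0,1]$, the Newton step $\Delta z=(\Delta x,\Delta y)$ is defined by

$$M\Delta x-\Delta y=y-Mx-q,\qquad y_i\Delta x_i+x_i\Delta y_i=-x_iy_i+\sigma g/n\quad(i=1,\dots,n).$$

This system has a unique solution because $M+\operatorname{diag}(y_i/x_i)$ is positive definite. For the *Newton point* $z^+=z+\Delta z$, the equations read

$$z^+\in\mathcal L,\qquad \frac{x_i^+}{x_i}+\frac{y_i^+}{y_i}=1+\frac{\sigma g}{n\,x_iy_i}\quad(i=1,\dots,n). \tag{2.2}$$

**Algorithm 2.1 (Primal-dual method, as in [1])**
*Start from a strictly feasible $z^0$. For $k=0,1,\dots$:*

1. *Select $\sigma^k\in(0,1)$ and compute the Newton step $\Delta z^k$ at $z^k$.*
2. *Select $\tau^k\in(0,1)$ and put $\alpha^k=\min(1,\tau^k\hat\alpha^k)$, where*
$$1/\hat\alpha^k=\max_i\max\{-\Delta x_i^k/x_i^k,\ -\Delta y_i^k/y_i^k,\ 1/2\}.$$
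3. *Put $z^{k+1}=z^k+\alpha^k\Delta z^k$.*

Every iterate is strictly feasible. With $g_k=(x^k)^Ty^k$, the standing assumptions of [1] are:

**(A1)** $g_k\to0$.

**(A2)** There is a $\gamma>0$ such that $x_i^ky_i^k\ge\gamma g_k$ for all $i$ and $k$.

The *Tapia indicators* are

$$T(x_i^k)=x_i^{k+1}/x_i^k,\qquad T(y_i^k)=y_i^{k+1}/y_i^k.$$

We call $x_i^+/x_i$ and $y_i^+/y_i$ the *full-step indicators*. The result to be proved is Lemma 3.1 of [1].

**Proposition 2.1 (El-Bakry–Tapia–Zhang)** *Suppose that the iterates of Algorithm 2.1 satisfy (A1) and (A2), that $\sigma^k\to0$, and that $\alpha^k\to\bar\alpha\in(0,1]$. Then*

$$\lim_{k\to\infty}T(x_i^k)=\begin{cases}1-\bar\alpha&\text{if }i\in\mathcal N,\\ 1-\bar\alpha/2&\text{if }i\in\mathcal J,\\ 1&\text{if }i\in\mathcal B,\end{cases} \tag{2.3}$$

*and there is a constant $C$ such that, for all $k$,*

$$|T(x_i^k)-1|\le C(\sqrt{g_k}+\sigma^k)\qquad(i\in\mathcal B), \tag{2.4}$$

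$$|T(x_i^k)-(1-\alpha^k)|\le C(\sqrt{g_k}+\sigma^k)\qquad(i\in\mathcal N). \tag{2.5}$$

In [1, (3.3)], the last bound is printed without the term $1-\alpha^k$. That version is false: it contradicts (2.3) when $\bar\alpha<1$, and Example 4.1 shows that it can fail when $\bar\alpha=1$. The correction loses nothing. By (2.5), for $\mathcal N\ne\emptyset$ the printed bound holds exactly when $1-\alpha^k=O(\sqrt{g_k}+\sigma^k)$. For the full-step indicator we prove it as printed.

## 3 Convergence without Strict Complementarity

The two affine spaces used in the proof are

$$\hat{\mathcal A}=\{z\in\mathcal L: x_{\mathcal N}=0,\ y_{\mathcal B}=0\},\qquad \bar{\mathcal A}=\{z\in\hat{\mathcal A}: x_{\mathcal J}=y_{\mathcal J}=0\}.$$

Expanding (2.1) gives

$$x^Ty^*+y^Tx^*\le x^Ty\qquad\text{for all }z\in\mathcal L,\ z^*\in\mathcal S. \tag{3.1}$$

We first recall, with proof, some standard facts about $\mathcal S$.

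**Lemma 3.1** *Suppose that some sequence of strictly feasible points satisfies (A1). Then $\mathcal B\cap\mathcal N=\emptyset$, $\mathcal S\subset\bar{\mathcal A}$, and some $z^*\in\mathcal S$ has $x^*_{\mathcal B}>0$ and $y^*_{\mathcal N}>0$.*

**Proof:** For each $i$, replace the smaller of $x_i^k$ and $y_i^k$, which is at most $\sqrt{g_k}$, by zero. This shows that $q$ is in the closure of $\{y-Mx:(x,y)\ge0,\ x^Ty=0\}$. That set is a finite union of finitely generated cones, so it is closed. Hence $\mathcal S\ne\emptyset$.

Applying (3.1) to two solutions gives $\mathcal B\cap\mathcal N=\emptyset$. Thus $\mathcal S$ is the set of nonnegative points of $\bar{\mathcal A}$, which is convex. An average of finitely many solutions provides $z^*$. ∎

Set

$$t_i=0\ \ (i\in\mathcal N),\qquad t_i=\tfrac12\ \ (i\in\mathcal J),\qquad t_i=1\ \ (i\in\mathcal B).$$

We now drop the index $k$ where possible. Constants implied by $O(\cdot)$ are independent of $k$. The points in the next theorem need not be successive iterates of any algorithm.

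**Theorem 3.1** *Let $\{z^k\}$ be any sequence of strictly feasible points satisfying (A1) and (A2), and let $\sigma^k\in[0,1]$. Then the Newton points satisfy, for every $i$,*

$$\frac{x_i^+}{x_i}=t_i+O(\sqrt g+\sigma),\qquad \frac{y_i^+}{y_i}=1-t_i+O(\sqrt g+\sigma). \tag{3.2}$$

**Proof:** Take $z^*$ from Lemma 3.1. All terms on the left of (3.1) are nonnegative, so

$$x_{\mathcal N}=O(g),\qquad y_{\mathcal B}=O(g). \tag{3.3}$$

*Step 1: two projections.* Let $\hat z$ and $\bar z$ be the orthogonal projections of $z$ onto $\hat{\mathcal A}$ and $\bar{\mathcal A}$. We claim that

$$\|z-\hat z\|=O(g),\qquad \|z-\bar z\|=O(\sqrt g). \tag{3.4}$$

The vector $z-\hat z$ is a fixed linear function of the residual of $z$ in the equations defining $\hat{\mathcal A}$. That residual is $O(g)$ by (3.3), which proves the first estimate.

Suppose that the second fails, and put $\delta=\|z-\bar z\|$. Along a subsequence, $g/\delta^2\to0$, hence also $g/\delta\to0$, and $(z-\bar z)/\delta$ tends to a unit vector $(u,v)$. This vector is orthogonal to $\bar{\mathcal A}$ and satisfies $v=Mu$. By (3.3), $u_{\mathcal N}=0$ and $v_{\mathcal B}=0$. For $i\in\mathcal J$,

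$$(u_i,v_i)=\lim\,(x_i,y_i)/\delta\ge0,\qquad u_iv_i\le\lim g/\delta^2=0.$$

Therefore $z^*+\varepsilon(u,v)$ solves (1.1) for small $\varepsilon>0$. Both this point and $z^*$ lie in $\bar{\mathcal A}$, so $(u,v)$ is also parallel to $\bar{\mathcal A}$, a contradiction.

*Step 2: their midpoint.* Let $\tilde z=(\hat z+\bar z)/2\in\mathcal L$. By (3.3) and (3.4):

- if $i\in\mathcal N$, then $\tilde x_i=0$;
- if $i\in\mathcal J$, then $\tilde x_i-\frac12x_i=\frac12(\hat x_i-x_i)=O(g)$ and $y_i=y_i-\bar y_i=O(\sqrt g)$;
- if $i\in\mathcal B$, then $\tilde x_i-x_i=O(\sqrt g)$ and $y_i=O(g)$.

In each case $(\tilde x_i-t_ix_i)\,y_i=O(g^{3/2})$. Dividing by $x_iy_i\ge\gamma g$ gives the first of the relations

$$\frac{\tilde x_i}{x_i}=t_i+O(\sqrt g),\qquad \frac{\tilde y_i}{y_i}=1-t_i+O(\sqrt g). \tag{3.5}$$

The second follows on exchanging $x$ with $y$ and $\mathcal B$ with $\mathcal N$.

*Step 3: comparison with the Newton point.* Put

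$$a_i=\frac{x_i^+-\tilde x_i}{x_i},\qquad b_i=\frac{y_i^+-\tilde y_i}{y_i}.$$

By (2.2), (A2), and (3.5), we have $a_i+b_i=O(\sqrt g+\sigma)$. Since $z^+$ and $\tilde z$ lie in $\mathcal L$, inequality (2.1) gives $\sum_ix_iy_ia_ib_i\ge0$. Hence

$$\gamma g\sum_i(a_i^2+b_i^2)\le\sum_ix_iy_i(a_i+b_i)^2\le g\max_i(a_i+b_i)^2.$$

So every $a_i$ and $b_i$ is $O(\sqrt g+\sigma)$, and (3.2) follows from (3.5). ∎

**Proof of Proposition 2.1:** We have $z^{k+1}=(1-\alpha^k)z^k+\alpha^k(z^k)^+$ with $0<\alpha^k\le1$. Theorem 3.1 therefore gives

$$\begin{aligned}T(x_i^k)&=1-\alpha^k(1-t_i)+O(\sqrt{g_k}+\sigma^k),\\ T(y_i^k)&=1-\alpha^kt_i+O(\sqrt{g_k}+\sigma^k).\end{aligned} \tag{3.6}$$

The first line yields (2.3), (2.4), and (2.5). ∎

This completes the proof of the main result. The rest of the section records some by-products.

**Remarks:**

- Formula (3.6) needs no convergence of $\{\alpha^k\}$ or $\{\sigma^k\}$. It also gives a rate on $\mathcal J$, which is not stated in [1]; compare [11].

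- Theorem 3.1 extends to positive infeasible points satisfying (A1) and (A2), provided that the residuals $r^k=y^k-Mx^k-q$ have the form $\nu_kr^0$ with $0\le\nu_k=O(g_k)$. The proof of Lemma 3.1 still applies, since $r^k\to0$. For large $k$ we have $\nu\le1/2$. Put $z'=\nu z^0+(1-\nu)z^*$. Then $y-y'=M(x-x')$, so
$$(1-\nu)(x^Ty^*+y^Tx^*)\le x^Ty'+y^Tx'\le g+(x')^Ty'=O(g),$$
which gives (3.3). In Step 1 the residual is still $O(g)$, and $v-Mu=\lim r/\delta=0$. Steps 2 and 3 are unchanged. The infeasible case was left open in [1], but in view of [7, 9, 10] we claim no priority for it.

The results of [1] on the other two indicators, $x_i^k$ and $x_i^k/y_i^k$, follow at once.

**Corollary 3.1** *Under the hypotheses of Proposition 2.1, for $i\in\mathcal N$ both $x_i^k$ and $x_i^k/y_i^k$ tend to zero with $Q_1$-factor $1-\bar\alpha$. For $i\in\mathcal J$, $x_i^k$ tends to zero with $Q_1$-factor $1-\bar\alpha/2$.*

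**Proof:** The quotients of successive terms are $T(x_i^k)$ and $T(x_i^k)/T(y_i^k)$. Apply (3.6). ∎

We also recover the factor $1/4$ of [1, Proposition 3.1], together with a restriction hidden in its hypotheses.

**Proposition 3.1** *Under the hypotheses of Proposition 2.1, if $\mathcal J\ne\emptyset$, then $\mathcal J=\{1,\dots,n\}$ and $g_{k+1}/g_k\to(1-\bar\alpha/2)^2$. This limit is $1/4$ when $\bar\alpha=1$.*

**Proof:** Let $p_i^k=x_i^ky_i^k$. By (3.6), $p_i^{k+1}/p_i^k$ tends to $(1-\bar\alpha/2)^2$ for $i\in\mathcal J$, and to the strictly smaller number $1-\bar\alpha$ otherwise. If $i\notin\mathcal J$ and $j\in\mathcal J$, then $p_i^k/p_j^k\to0$, whereas (A2) gives $p_i^k/p_j^k\ge\gamma$. So every index lies in $\mathcal J$. Finally, $g_{k+1}/g_k$ is a weighted mean of the quotients $p_i^{k+1}/p_i^k$. ∎

Thus the hypotheses of Proposition 2.1 cannot all hold when $\mathcal J$ and $\mathcal B\cup\mathcal N$ are both nonempty. Theorem 3.1 and (3.6) have no such restriction. For instance, Theorem 3.1 applies to the predictor steps of any feasible predictor-corrector method satisfying (A1) and (A2).

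## 4 Examples

**Example 4.1 (The term $1-\alpha^k$ in (2.5) is needed).** Let $n=1$, $M=0$, and $q=1$. Then $y^k=1$, $g_k=x^k$, $\mathcal N=\{1\}$, and (A2) holds with $\gamma=1$. Choose

$$\sigma^k=2^{-k-1},\qquad \tau^k=(1-\sigma^k)\frac{k+1}{k+2}.$$

The step is $\Delta x^k=-(1-\sigma^k)x^k$, so $\alpha^k=(k+1)/(k+2)\to1$ and

$$\frac1{k+2}\le T(x^k)=1-\tau^k\le\frac34.$$

The upper bound shows that $g_k$ decreases geometrically. Hence all hypotheses of Proposition 2.1 hold, and $\sqrt{g_k}+\sigma^k$ decreases geometrically too. By the lower bound, $T(x^k)$ is not $O(\sqrt{g_k}+\sigma^k)$.

**Example 4.2 (The order $\sqrt g$ in (3.2) is sharp).** Let

$$M=\begin{pmatrix}1&0\\-1&1\end{pmatrix},\qquad q=\begin{pmatrix}0\\-1\end{pmatrix}.$$

The only solution is $x=(0,1)$, $y=(0,0)$, so $\mathcal J=\{1\}$ and $\mathcal B=\{2\}$. For $s\downarrow0$ take $x=(s,1+s+h)$ and $y=(s,h)$, where $h>0$ solves $h(1+s+h)=s^2$. Then $g=2s^2$, and (A2) holds with $\gamma=1/2$. With $\sigma=0$, the Newton equations give

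$$\frac{x_1^+}{x_1}=\frac12,\qquad \frac{x_2^+}{x_2}=1-\frac{h+s/2}{1+s+2h}=1-\frac s2+O(s^2).$$

The error on $\mathcal B$ therefore has exact order $\sqrt g$. The midpoint is visible here as well: up to $O(s^2)$,

$$\hat z=(s,\,1+s;\,s,\,0),\qquad \bar z=(0,\,1;\,0,\,0),\qquad z^+=\left(\tfrac s2,\,1+\tfrac s2;\,\tfrac s2,\,0\right).$$

## 5 Conclusion

For strictly feasible points of a monotone problem that satisfy (A1) and (A2), the full-step indicators lie within $O(\sqrt g+\sigma)$ of $0$, $1/2$, or $1$. The value records whether a variable survives neither, one, or both of two orthogonal projections. The limits found by El-Bakry, Tapia, and Zhang follow from this estimate, as do their rates once the term $1-\alpha^k$ is restored on $\mathcal N$.
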